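# A Direct Proof of the Ellipsoidal Bound for Uncertain Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Calafiore and El Ghaoui that a linear matrix inequality confines all solutions of an uncertain linear system to an ellipsoid. As in the original statement, the data are a well-posed linear fractional function of a structured, norm-bounded matrix, and both the scalings and the ellipsoid may be singular. The proof consists of one congruence and one eigenvector expansion. It needs no auxiliary lemma, Schur complement, pseudo-inverse or $\mathcal S$-procedure. Working with the same matrix, we also recover the decoupled formulas for the center and shape of the ellipsoid, and the necessity of the condition for unstructured uncertainty under a strict feasibility assumption.

**Keywords:** Uncertain linear equations, ellipsoidal bounds, linear matrix inequalities.

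## 1 Introduction

This paper concerns the set of solutions of $A(\Delta)x=y(\Delta)$, where the matrix $\Delta$ is known only through its structure and a bound on its norm. The main theorem of Calafiore and El Ghaoui [1, Theorem 2.1] gives a linear matrix inequality (LMI) under which a given ellipsoid contains this set. Their optimization methods and their set-valued filters both rest on that theorem.

The approach was introduced in [2]. Kanno and Takewaki [6] developed bounds of this type for structural analysis. Nie and Demmel [7] treated polynomial systems and nondegenerate ellipsoids by means of sums of squares and Schur complements. Wang, Shen and Zhu [11] compared related relaxations, including a decoupled one, for intersections of ellipsoids.

The proof in [1] derives the LMI from the inclusion that it is meant to certify. It first embeds the solution set in a quadratic set. It then imposes a flatness condition on the ellipsoid and removes one block by a generalized Schur complement. Finally, it applies the $\mathcal S$-procedure and homogenization, and restores the block by a second Schur complement.

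Here we start from the LMI and evaluate it at a single solution. The result is the matrix that defines the ellipsoid, with a scalar subtracted from its last entry. That scalar is visibly nonnegative when written along the eigenspaces of one scaling matrix. This is the whole proof, and we know of no simpler one.

The theorem is due to [1], and the ingredients of our argument are classical. The slack variables are those of [1]. Evaluating an LMI along the signals of an uncertain loop is the idea behind the sufficiency part of Scherer's full-block $\mathcal S$-procedure [10], which we regard as the closest earlier argument. The scalings come from [4], see also [3]. The scalar inequality is the quadratic embedding of [1], and is also an instance of Reid's inequality [9]. We obtain it from the textbook observation that an intertwining matrix maps eigenspaces to eigenspaces. Our contribution is to show that these two elementary steps suffice, singular cases included. None of the results just cited is invoked in the proof.

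Section 2 states and proves the theorem. The remaining material is not needed for that proof: Section 2.1 treats decoupling, Section 2.2 treats necessity, and Section 2.3 gives an example. Section 3 concludes. One classical lemma, used only in Section 2.2, is proved in the appendix.

### 1.1 Notation and preliminaries

All matrices are real. We write $X\succeq0$ when $X$ is symmetric and positive semidefinite, and $\mathcal R(X)$, $\mathcal N(X)$ for the range and kernel of $X$. Vector norms are Euclidean and matrix norms are spectral. A semicolon stacks vectors, as in $[x;p]$. Results of [1] are numbered as in its preprint of July 24, 2003.

**Ellipsoids.** As in [1], the ellipsoid with center $\hat x$ and squared shape matrix $P\succeq0$ is

$$
\mathcal E(P,\hat x)=\left\{x:\begin{bmatrix}P&x-\hat x\\(x-\hat x)^\top&1\end{bmatrix}\succeq0\right\}. \tag{1.1}
$$

Singular $P$ is allowed and gives a flat ellipsoid.

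**Uncertainty description.** Fix a subspace $\mathbf\Delta\subseteq\mathbb R^{n_p,n_q}$, and let $\mathbf\Delta_1=\{\Delta\in\mathbf\Delta:\|\Delta\|\le1\}$. The associated scalings are

$$
\mathcal B(\mathbf\Delta)=\{(S,T,G):\ S\Delta=\Delta T,\ \ G\Delta=-\Delta^\top G^\top\ \text{ for all }\Delta\in\mathbf\Delta\}.
$$

The uncertainty is called *unstructured* if $\mathbf\Delta=\mathbb R^{n_p,n_q}$.

## 2 Uncertain Linear Equations

Consider the data

$$
[A(\Delta)\ \ y(\Delta)]=[A\ \ y]+L\Delta(I-H\Delta)^{-1}[R_A\ \ R_y],
$$

with $A\in\mathbb R^{m,n}$, $y\in\mathbb R^m$, and the other matrices of compatible sizes. Throughout, this representation is assumed *well-posed*, that is, $I-H\Delta$ is invertible for every $\Delta\in\mathbf\Delta_1$. The solution set is

$$
\mathcal X=\{x:\ A(\Delta)x=y(\Delta)\text{ for some }\Delta\in\mathbf\Delta_1\}.
$$

Any solution exhibits $y$ as an element of $\mathcal R([A\ \ L])$, so $\mathcal X$ is empty if $y$ is outside this range. We therefore assume $y\in\mathcal R([A\ \ L])$ from now on.

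Choose $\psi_{\perp2}$ with $[A\ \ L]\psi_{\perp2}=y$, and let the columns of $\Psi_{\perp1}$ be a basis of $\mathcal N([A\ \ L])$. With the notation of [1], put

$$
\Psi_\perp=\begin{bmatrix}\Psi_{\perp1}&\psi_{\perp2}\\0&-1\end{bmatrix},\qquad
\Upsilon=\begin{bmatrix}R_A&H&R_y\\0&I&0\end{bmatrix},\qquad
\Omega(S,T,G)=\Upsilon^\top\begin{bmatrix}T&G\\G^\top&-S\end{bmatrix}\Upsilon .
$$

By this choice, $Ax+Lp=y$ holds exactly when $[x;p;-1]=\Psi_\perp\eta$ for some $\eta=[\nu;1]$.

**Theorem 2.1** (Calafiore and El Ghaoui). *Let $(S,T,G)\in\mathcal B(\mathbf\Delta)$, with $S\succeq0$ and $T\succeq0$. If*

$$
M(S,T,G)\doteq
\begin{bmatrix}
P&[I\ \ 0\ \ \hat x]\Psi_\perp\\[2pt]
\Psi_\perp^\top[I\ \ 0\ \ \hat x]^\top&\Psi_\perp^\top\big(\operatorname{diag}(0,0,1)-\Omega(S,T,G)\big)\Psi_\perp
\end{bmatrix}\succeq0, \tag{2.1}
$$

*then $\mathcal X\subseteq\mathcal E(P,\hat x)$.*

**Proof.** Let $A(\Delta)x=y(\Delta)$ with $\Delta\in\mathbf\Delta_1$, and set

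$$
q=(I-H\Delta)^{-1}(R_Ax-R_y),\qquad p=\Delta q,\qquad \xi=[x;p;-1].
$$

Then $Ax+Lp=y$ and $R_Ax+Hp-R_y=q$. Hence $\xi=\Psi_\perp\eta$ for some $\eta$, and $\Upsilon\xi=[q;p]$. Also $q^\top Gp=0$, because $G\Delta$ is skew-symmetric. Multiplying (2.1) on the right by $\operatorname{diag}(I_n,\eta)$, and on the left by its transpose, gives

$$
\begin{bmatrix}P&x-\hat x\\(x-\hat x)^\top&1-\omega\end{bmatrix}\succeq0,
\qquad \omega=q^\top Tq-p^\top Sp. \tag{2.2}
$$

Write $q=\sum_iq_i$ with $Tq_i=\lambda_iq_i$, where the $\lambda_i\ge0$ are distinct. Then $p=\sum_i\Delta q_i$, and $S\Delta q_i=\Delta Tq_i=\lambda_i\Delta q_i$. Eigenspaces of a symmetric matrix are mutually orthogonal, so both sums are orthogonal and

$$
\omega=\sum_i\lambda_i\big(\|q_i\|^2-\|\Delta q_i\|^2\big)\ge0. \tag{2.3}
$$

Adding $\omega$ to the last entry in (2.2) yields the inequality in (1.1). Thus $x\in\mathcal E(P,\hat x)$. □

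**Remark 2.1 (Comparison).** The congruence (2.2) takes the place of the flatness analysis and of Lemmas 2.1, A.3, A.4 and A.6 of [1]. Since $P$ is never inverted, its rank plays no role.

Formula (2.3) takes the place of Lemma A.5 of [1], which is proved there by showing that $T$ and $\Delta^\top\Delta$ commute and diagonalizing them simultaneously. A proof through the full-block $\mathcal S$-procedure would still need such a lemma, because that method takes the multiplier inequality as a hypothesis. In (2.3) only $T$ is diagonalized, no matrix square roots are taken, and the only property of $S$ used besides $S\Delta=\Delta T$ is its symmetry.

**Remark 2.2 (The second step cannot be avoided).** The inequality $\omega\ge0$ is itself a consequence of the theorem, so every proof must establish it in some form. Indeed, fix scalings as in the theorem, $\Delta\in\mathbf\Delta_1$ and a vector $q$, and put $p=\Delta q$. Take $n=1$ and

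$$
[A\ \ L]=I_{1+n_p},\qquad y=[1;p],\qquad H=0,\qquad R_A=0,\qquad R_y=-q.
$$

Then $1\in\mathcal X$ and $\Psi_\perp=[1;p;-1]$, and (2.1) is exactly (2.2) with $x=1$. If $\omega$ were negative, the pair $\hat x=0$, $P=1/(1-\omega)<1$ would satisfy (2.1), although its ellipsoid misses the point $1$.

### 2.1 Decoupled ellipsoid equations

The center and shape can be eliminated from (2.1) by one more congruence. Let $Q$ be the lower right block of $M(S,T,G)$. Let $Q_{11}$ be $Q$ without its last row and column, and let $q_{12}$ be the last column of $Q$ without its last entry. With $B=[I_n\ \ 0]\Psi_{\perp1}$, the upper right block of $M$ is

$$
\big[\,B\ \ \ [I_n\ \ 0]\psi_{\perp2}-\hat x\,\big].
$$

**Proposition 2.1.** *Fix scalings as in Theorem 2.1. Some pair $(P,\hat x)$ satisfies (2.1) if and only if $Q\succeq0$ and $B=WQ_{11}$ for some matrix $W$. In that case, for any such $W$, the pair*

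$$
P_*=WQ_{11}W^\top,\qquad \hat x_*=[I_n\ \ 0]\psi_{\perp2}-Wq_{12}
$$

*satisfies (2.1), and every pair satisfying (2.1) has $P\succeq P_*$.*

**Proof.** Suppose that $Q\succeq0$ and $B=WQ_{11}$, and put $V=[W\ \ 0]$. For the pair $(P_*,\hat x_*)$ we have

$$
M=\begin{bmatrix}V\\I\end{bmatrix}Q\begin{bmatrix}V\\I\end{bmatrix}^\top\succeq0 .
$$

Conversely, let $M\succeq0$. Then $Q\succeq0$. If $Q_{11}v=0$, the vector $w=[0;v;0]$ satisfies $w^\top Mw=0$. Hence $Mw=0$, and in particular $Bv=0$. Thus $\mathcal N(Q_{11})\subseteq\mathcal N(B)$, which means that $B=WQ_{11}$ for some $W$.

For any such $W$ and any $u$, the quadratic form of $M$ at $[u;-W^\top u;0]$ equals $u^\top(P-P_*)u$. Hence $P\succeq P_*$. □

When $W$ exists, one may take $W=BQ_{11}^\dagger$, where $\dagger$ denotes the pseudo-inverse. This gives the formulas of [1, Corollary 2.2]. Minimizing a size measure that is monotone in $P$ therefore reduces to a problem in the scalings alone.

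### 2.2 Necessity and unstructured uncertainty

In the course of proving their theorem, Calafiore and El Ghaoui also obtain a converse for the relaxed solution set

$$
\overline{\mathcal X}_{S,T,G}=\big\{[I_n\ \ 0\ \ 0]\Psi_\perp\eta:\ \eta=[\nu;1],\ \eta^\top N\eta\ge0\big\},
\qquad N=\Psi_\perp^\top\Omega(S,T,G)\Psi_\perp .
$$

This converse, too, needs neither Schur complements nor a flatness assumption. We apply the $\mathcal S$-procedure to the quadratic form of the entire matrix $M$, a device familiar from robust semidefinite programming [3].

**Proposition 2.2.** *Fix scalings as in Theorem 2.1, and suppose that $N$ has a positive eigenvalue. Then $\overline{\mathcal X}_{S,T,G}\subseteq\mathcal E(P,\hat x)$ if and only if $M(\tau S,\tau T,\tau G)\succeq0$ for some $\tau\ge0$.*

**Proof.** For sufficiency, take $\eta$ as in the definition of $\overline{\mathcal X}_{S,T,G}$. The congruence by $\operatorname{diag}(I_n,\eta)$ gives the matrix inequality in (2.2), with $\omega=\tau\eta^\top N\eta\ge0$.

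For necessity, let $w=[u;\eta]$ be arbitrary, and let $t$ be the last entry of $\eta$. Define

$$
F(w)=u^\top Pu+2u^\top[I\ \ 0\ \ \hat x]\Psi_\perp\eta+t^2,\qquad g(w)=\eta^\top N\eta .
$$

The quadratic form of $M(\tau S,\tau T,\tau G)$ is $F-\tau g$. If $g(w)>0$ and $t\ne0$, the point $x=[I_n\ \ 0\ \ 0]\Psi_\perp\eta/t$ belongs to $\overline{\mathcal X}_{S,T,G}$, and so

$$
F(w)=\begin{bmatrix}u\\t\end{bmatrix}^\top
\begin{bmatrix}P&x-\hat x\\(x-\hat x)^\top&1\end{bmatrix}
\begin{bmatrix}u\\t\end{bmatrix}\ge0 .
$$

By continuity, $F\ge0$ on the whole nonempty open set $\{g>0\}$. Lemma A.1 now provides $\tau\ge0$ with $F-\tau g\ge0$ everywhere. □

**Corollary 2.1.** *Let the uncertainty be unstructured, and suppose that $\Psi_\perp^\top\Omega(I,I,0)\Psi_\perp$ has a positive eigenvalue. Then $\mathcal X\subseteq\mathcal E(P,\hat x)$ if and only if $M(\tau I,\tau I,0)\succeq0$ for some $\tau\ge0$.*

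**Proof.** Sufficiency is Theorem 2.1. For necessity, by Proposition 2.2 it is enough to show that $\overline{\mathcal X}_{I,I,0}\subseteq\mathcal X$.

A point $x$ of the former set comes with a vector $p$ such that $Ax+Lp=y$ and $\|p\|\le\|q\|$, where $q=R_Ax+Hp-R_y$. Take $\Delta=pq^\top/\|q\|^2$, or $\Delta=0$ if $q=0$. Then $\|\Delta\|\le1$, $p=\Delta q$ and $(I-H\Delta)q=R_Ax-R_y$. Therefore $A(\Delta)x-y(\Delta)=Ax+Lp-y=0$. □

### 2.3 Example

Corollary 2.1 of [1] also asserts that an ellipsoid satisfying the LMI lies in the affine set

$$
\mathcal F_x=\{x:\ Ax+Lp=y\text{ for some }p\}.
$$

We have omitted this clause because it can fail: the LMI remains true when $P$ is increased.

For instance, let $\Delta$ be a scalar, and take

$$
A=I_2,\quad L=[1;0],\quad y=0,\quad H=0,\quad R_A=0,\quad R_y=1.
$$

Then $\mathcal X=[-1,1]\times\{0\}$, and $\mathcal F_x$ is the first coordinate axis. Choose $\Psi_{\perp1}=[1;0;-1]$, $\psi_{\perp2}=0$, $S=T=1$ and $G=0$. This gives

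$$
N=\operatorname{diag}(-1,1),\qquad Q=\operatorname{diag}(1,0),\qquad B=[1;0].
$$

Proposition 2.1 returns $P_*=\operatorname{diag}(1,0)$ and $\hat x_*=0$, whose ellipsoid is exactly $\mathcal X$. The pair $P=I_2$, $\hat x=0$ also satisfies (2.1), but the unit disc does not lie in $\mathcal F_x$. The inclusion asserted by Theorem 2.1 is unaffected.

## 3 Conclusions

We have proved the ellipsoidal bound of [1] under its original hypotheses, using only the congruence (2.2) and the expansion (2.3). Flat ellipsoids and singular scalings require no separate treatment. The lossless $\mathcal S$-procedure is needed only for the converse, where strict feasibility is assumed. The bound itself is unchanged, so its conservatism for structured uncertainty is the same as in [1].

## Appendix

## A A technical lemma

The following is the homogeneous $\mathcal S$-lemma of Yakubovich [12]. Elementary proofs of this kind are well known, see the survey [8] and, for another approach, [5]. We include one so that Section 2.2 is self-contained.

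**Lemma A.1.** *Let $F$ and $g$ be quadratic forms on $\mathbb R^k$. Suppose that $g$ takes a positive value, and that $F\ge0$ wherever $g>0$. Then $F\ge\tau g$ on $\mathbb R^k$ for some $\tau\ge0$.*

**Proof.** Let $\tau=\inf\{F(a):g(a)=1\}$, which is finite and nonnegative. By homogeneity, $F\ge\tau g$ wherever $g>0$, and it remains to consider vectors $b$ with $g(b)=0$ or $g(b)=-1$. Let $a$ be any vector with $g(a)=1$, and let $\beta$ be the value at $(a,b)$ of the symmetric bilinear form of $g$.

If $g(b)=0$, then $g(b+sa)=2\beta s+s^2$ is positive for all $s\neq0$ of a suitable sign. Letting $s\to0$ gives $F(b)\ge0$.

If $g(b)=-1$, then $g(a+sb)=1+2\beta s-s^2$ has roots $s_1<0<s_2$ with $s_1s_2=-1$. By the previous case, $F(a+s_jb)\ge0$ for $j=1,2$. Hence

$$
0\le s_2F(a+s_1b)-s_1F(a+s_2b)=(s_2-s_1)\big(F(a)+F(b)\big).
$$

Thus $F(a)+F(b)\ge0$. Taking the infimum over $a$ gives $F(b)\ge-\tau=\tau g(b)$. □
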